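# A Closed Formula for Eliciting Hybrid Probability-Possibility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hybrid distributions, that is, convex mixtures of a possibility distribution and a probability distribution carried by the fully possible states. Dubois, Guillaume and Rico showed that finitely many weights in $[0,1)$ with sum greater than 1 form such a mixture in exactly one way. We give a simpler proof, which identifies the mixture coefficient as the largest of finitely many explicit ratios. Existence and uniqueness come from a single equivalence, with no continuity argument and no study of slopes. The boundary cases, where the sum or one of the weights equals 1, are also covered.

**Keywords:** possibility theory, hybrid mixtures, elicitation.

## 1. Introduction

In decision under uncertainty, an expert may attach to the states of nature weights that neither add up to 1 nor have maximum 1. Such weights are neither probabilities nor possibility degrees. The hybrid model of Dubois, Pap and Prade [7] combines these two kinds of uncertainty by means of a threshold $\alpha$. It has been applied to sequential decision problems [4] and to fuzzy decision trees [5].

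Dubois, Guillaume and Rico [6, Theorem 2] proved that weights in $[0,1)$ with sum greater than 1 determine the threshold, the possibility distribution and the probability distribution. They obtain $\alpha$ by continuity, as a point where a piecewise linear curve meets a line [6, Proposition 1]. Uniqueness is read off the two graphs. This step needs more than monotonicity, since both functions are non-increasing and they meet again at $\alpha=1$. The value of $\alpha$ is then found by testing the intervals between consecutive weights.

Our purpose is to replace these three steps by one observation: a sum of positive parts is the largest of the sums over subsets. It turns the normalization condition of the model directly into a formula for $\alpha$. The proof uses only arithmetic and finite maxima, and it invokes no earlier result.

Both the equation and the device have precedents in other fields.

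* After the substitution $c_j=1-\rho_j$, $c=1-\alpha$, where the $\rho_j$ are the weights, the normalization condition becomes the equilibrium equation of a lottery contest, a model studied by Hillman and Riley [8]. Arnosti and Weinberg [1, Lemma 1] give a brief proof that this equation has a unique root. It relies on strict monotonicity and the intermediate value theorem, and does not produce the root.
* Projection onto the simplex involves a similar threshold, for which each nonempty subset of coordinates supplies a lower bound; see Condat [2]. Passing from the zero of a maximum of affine functions to a maximum of ratios is the principle of Dinkelbach's method [3].

What is contributed here is the use of this device to prove the decomposition theorem.

Section 2 fixes the definitions, and Section 3 contains the whole proof. Section 4, which is not needed for the theorem, applies the same argument to the elicitation of $\alpha$ from the rating of a lottery.

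## 2. Background on Hybrid Possibility/Probability Distributions

Let $S=\{1,\dots,n\}$ be the set of states. A *possibility distribution* is a vector $\pi\in[0,1]^n$ with $\max_j\pi_j=1$. A *probability distribution* is a vector $p\in[0,1]^n$ with $\sum_jp_j=1$.

Given weights $\rho\in[0,1]^n$, a *decomposition* of $\rho$ consists of two such distributions and a *coefficient* $\alpha\in[0,1]$ such that, for all $j\in S$,

$$
\rho_j=\alpha\pi_j+(1-\alpha)p_j,\qquad\text{and}\qquad p_j>0\ \Rightarrow\ \pi_j=1. \tag{1}
$$

This is the hybrid model of [6, Section 3].

We write $x^+=\max(x,0)$, and $w(A)=\sum_{j\in A}\rho_j$ for $A\subseteq S$. The distinct weights are $\rho_{(1)}>\dots>\rho_{(m)}$, and we put $\rho_{(m+1)}=0$. This convention allows for a coefficient lying below all the weights, as happens for $\rho=(0.6,0.6)$, where $\alpha=0.2$.

## 3. Elicitation of the Mixture from Given Weights

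We first reduce the problem to the normalization condition of [6], which is an equation in $\alpha$ alone.

**Proposition 1** *Let $\rho\in[0,1]^n$ and $0\le\alpha<1$. Then $\rho$ has a decomposition with coefficient $\alpha$ if and only if*

$$
\sum_{j\in S}(\rho_j-\alpha)^+=1-\alpha. \tag{2}
$$

*In any such decomposition,*

$$
(1-\alpha)p_j=(\rho_j-\alpha)^+,\qquad \alpha\pi_j=\min(\rho_j,\alpha). \tag{3}
$$

**Proof** Assume (1). If $p_j=0$, then $\rho_j=\alpha\pi_j\le\alpha$. If $p_j>0$, then $\rho_j-\alpha=(1-\alpha)p_j$. Either way the first identity in (3) holds. Subtracting it from $\rho_j$ gives the second, and summing it over $j$ gives (2).

Conversely, assume (2). Let $(\pi_j,p_j)$ be $(\rho_j/\alpha,\,0)$ if $\rho_j<\alpha$, and $\big(1,\frac{\rho_j-\alpha}{1-\alpha}\big)$ otherwise. Then (1) holds, and $\sum_jp_j=1$ by (2). In particular some $p_j$ is positive, so $\max_j\pi_j=1$. ∎

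We can now prove Theorem 2 of [6], with the value of the coefficient added.

**Theorem 2** *Let $\rho\in[0,1)^n$ satisfy $w(S)\ge1$, so that $n\ge2$. Then $\rho$ has a decomposition. Its coefficient is unique and equals*

$$
\alpha^*=\max_{A\subseteq S,\ |A|\ge2}\ \frac{w(A)-1}{|A|-1}. \tag{4}
$$

*There is a unique $i_0\in\{1,\dots,m\}$ with $\rho_{(i_0+1)}\le\alpha^*<\rho_{(i_0)}$. Moreover:*

* *If $w(S)>1$, then $\pi$ and $p$ are unique, and*

$$
(\pi_j,p_j)=
\begin{cases}
\Big(1,\ \dfrac{\rho_j-\alpha^*}{1-\alpha^*}\Big)&\text{if }\rho_j\ge\rho_{(i_0)},\\[2ex]
\Big(\dfrac{\rho_j}{\alpha^*},\ 0\Big)&\text{otherwise.}
\end{cases}
$$

* *If $w(S)=1$, then $\alpha^*=0$ and $p=\rho$. The degree $\pi_j$ equals 1 when $\rho_j>0$ and is arbitrary when $\rho_j=0$.*

**Proof** The coefficient 1 is excluded, as it would give $\max_j\rho_j=\max_j\pi_j=1$. So let $0\le\alpha<1$.

The sum $\sum_{j\in A}(\rho_j-\alpha)=w(A)-\alpha|A|$ is largest when $A$ collects the positive terms. Hence (2) says that $\max_{A\subseteq S}\big(w(A)-\alpha|A|\big)=1-\alpha$, that is,

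$$
w(A)-1\le\alpha\,(|A|-1)\quad\text{for all }A\subseteq S,\ \text{with equality for some }A. \tag{5}
$$

For $|A|\le1$ the inequality holds strictly, because $\alpha<1$ and $\rho_j<1$. Dividing the remaining inequalities by $|A|-1$ shows that (5) is equivalent to $\alpha=\alpha^*$. Also $0\le\alpha^*<1$, because $w(S)\ge1$ and $w(A)<|A|$ for nonempty $A$. By Proposition 1, a decomposition exists and $\alpha^*$ is its only possible coefficient.

The other claims are now read off. By (2) we have $\alpha^*\in[0,\rho_{(1)})$. This interval is the disjoint union of the intervals $[\rho_{(i+1)},\rho_{(i)})$, which gives $i_0$. If $w(S)>1$, then $\alpha^*>0$, and (3) yields the stated $\pi$ and $p$. If $w(S)=1$, then $\alpha^*=0$, and (1) requires only that $p=\rho$ and that $\pi_j=1$ when $\rho_j>0$. ∎

Thus $\pi$ fails to be unique exactly when the weights sum to 1 and one of them is zero. The indeterminacy of $\pi$ for weights of sum 1 is already pointed out in [6], just before its Proposition 1.

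The remaining assertions of that proposition also follow.

* Under the assumptions of Theorem 2, let $C=\{j:\rho_j\ge\rho_{(i_0)}\}=\{j:\rho_j>\alpha^*\}$. By (2), equality holds in (5) for $A=C$. Hence $|C|\ge2$ and $\alpha^*=(w(C)-1)/(|C|-1)$, which is the expression given in [6].
* Suppose instead that $\rho_k=1$ for some $k$. The coefficient 1 is then admissible, with $\pi=\rho$ and $p_k=1$. For $\alpha<1$, condition (2) reduces to $\sum_{j\ne k}(\rho_j-\alpha)^+=0$. So the admissible coefficients are exactly the $\alpha\in[0,1]$ with $\alpha\ge\rho_j$ for all $j\ne k$. In particular, two weights equal to 1 force $\alpha=1$.

To evaluate (4), only $n-1$ ratios are needed, since among the sets of a given size the one with the largest weights is best.

**Example 1** Take $\rho=(0.5,\,0.5,\,0.8,\,0.9)$, as in [6, Example 3]. The two, three and four largest weights give

$$
\alpha^*=\max\Big(\frac{1.7-1}{1},\ \frac{2.2-1}{2},\ \frac{2.7-1}{3}\Big)=0.7.
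$$

Therefore $\pi=(5/7,\,5/7,\,1,\,1)$ and $p=(0,\,0,\,1/3,\,2/3)$.

## 4. Elicitation from the Rating of a Lottery

The crossing argument appears a second time in [6], in Proposition 11, and it can be replaced in the same way. Here $\pi$ and $p$ are given, with $\pi_j=1$ whenever $p_j>0$, together with utilities $\lambda_j\in[0,1]$. Let $P(A)=\sum_{j\in A}p_j$ and $\lambda^M=\max\{\lambda_j:p_j>0\}$. The optimistic hybrid utility, in the form given in [6, Proposition 4], is

$$
ES^{Opt}(\alpha)=
\begin{cases}
\alpha+\sum_jp_j(\lambda_j-\alpha)^+&\text{if }\alpha<\lambda^M,\\
\max_j\min(\alpha\pi_j,\lambda_j)&\text{otherwise.}
\end{cases}
$$

**Proposition 3** *If $\sum_jp_j\lambda_j<\beta<\lambda^M$, then exactly one $\alpha\in[0,1]$ satisfies $ES^{Opt}(\alpha)=\beta$, namely*

$$
\alpha=\min_{A\subseteq S,\ P(A)<1}\ \frac{\beta-\sum_{j\in A}p_j\lambda_j}{1-P(A)}. \tag{6}
$$

**Proof** If $\alpha\ge\lambda^M$, a state with $p_j>0$ and $\lambda_j=\lambda^M$ gives $ES^{Opt}(\alpha)\ge\lambda^M>\beta$. If $\alpha<\lambda^M$, write the sum of positive parts as a maximum over subsets. The equation becomes

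$$
\alpha\,(1-P(A))\le\beta-\sum_{j\in A}p_j\lambda_j\quad\text{for all }A\subseteq S,\ \text{with equality for some }A.
$$

The right-hand side is always positive, so the inequality is strict when $P(A)=1$. Dividing the remaining inequalities by $1-P(A)$ shows that the equation is equivalent to (6). The value (6) is positive, and the choice $A=\emptyset$ shows that it is at most $\beta<\lambda^M$. It is therefore a solution. ∎

## 5. Conclusion

For weights in $[0,1)$ with sum at least 1, the normalization condition of the hybrid model is a finite list of lower bounds on $\alpha$, one of which must be attained. The coefficient is therefore the largest of these bounds, and its existence, its uniqueness and its value are obtained together. The same reasoning recovers $\alpha$ from an optimistic rating that lies strictly between the expected utility and the best utility of positive probability. Formulas (4) and (6) may also help in studying how errors in an expert's assessments affect the elicited model.
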